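# Five Rates for Crowd-sourcing in Hereditary Graphon Models with Finitely Many Accuracy Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when structure in a crowd allows majority voting to be beaten, and by how much. Expected responses are given by an unknown graphon. The answer to each task is the population majority, which has gap at least $\delta$. Majority voting then needs order $\delta^{-2}$ responses per task.

We classify all models that are hereditary (closed under deleting and repeating tasks and workers) and have finitely many accuracy levels. We allow adaptive assignment to an unlimited pool of workers, fix the error rate, and amortize the cost over a number of tasks tending to infinity. The optimal number of responses per task then has one of exactly five orders:
$$1,\qquad \ln\ln(1/\delta),\qquad \ln(1/\delta),\qquad 1/\delta,\qquad 1/\delta^2 .$$
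All five occur, and four explicit families of submatrices decide which one applies. In particular, in these models majority voting is either order-optimal or can be beaten at least quadratically. One scheme attains the optimal order in every such model without knowing the model.

**KEYWORDS:** Crowdsourcing, Graphon, Majority voting, Hereditary class, Query complexity

## 1 INTRODUCTION

### 1.1 Background

A crowd-sourcing system pays for noisy responses to binary tasks and tries to recover the answers. Most theory fixes a model of worker behavior, such as that of Dawid and Skene [4], and designs an algorithm for it.

Lee and Shah [15] proposed a framework containing all these models. Worker $j$ answers task $i$ correctly with a probability $F_{ij}$, the matrix $F$ is structured, and the population is right on average with gap $\delta$. For Lipschitz structure, their reduction to graphon estimation reaches a fixed error rate with $O(\delta^{-6-\epsilon})$ responses per task.

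Majority voting needs only $O(\delta^{-2})$ responses and uses no structure, so the value of structure was left open. In a later version of that work, Shah and Yu [20] ask for the conditions on $F$, or on the expected response matrix, under which majority voting can be beaten. They give one block model in which it can.

### 1.2 Contributions

We answer this question for every hereditary class of expected response matrices with finitely many levels. We measure the amortized adaptive cost at a fixed error rate, as defined in Section 2. No smoothness, rank, monotonicity or dimension bound is assumed.

The cost is governed by four configurations, which we call cubes, stars, trees and spikes. They force costs $\delta^{-2}$, $\delta^{-1}$, $\ln(1/\delta)$ and $\ln\ln(1/\delta)$, respectively. The main work is to show that they are the only obstacles. Thus no such model has cost $\delta^{-3/2}$, $\delta^{-1}\ln(1/\delta)$, $\ln^2(1/\delta)$ or $\ln\ln\ln(1/\delta)$.

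### 1.3 Organization

Sections 2 and 3 give the setting and earlier work. Section 4 presents the scheme. The results are stated in Section 5, proved in Section 6 and discussed in Section 7.

### 1.4 Notation

For the finite set of levels $S\subset[-1,1]$, let $\gamma\in(0,1]$ be the smallest distance between two points of $S\cup\{0\}$. We write $\mu\cdot x=\sum_j\mu_jx_j$. Asymptotic notation refers to $\delta\to0$ unless stated otherwise. Constants may depend on the model and the error rate, and on nothing else.

## 2 SETUP

### 2.1 Model and Problem Statement

There are $T$ tasks with i.i.d. latent features $t_i$, and an unlimited supply of workers with i.i.d. latent features $w_j$. Both feature spaces are standard Borel. Given the features, the responses $M_{ij}\in\{-1,1\}$ are independent, with
$$\mathbb E[M_{ij}]=g(t_i,w_j)=a_i(2F_{ij}-1).$$
Here $g$ is measurable, and the true answer $a_i\in\{-1,1\}$ is part of the task feature. We call $g$, together with the two feature distributions, a *crowd*.

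A *scheme* assigns tasks to workers adaptively, each pair at most once, and outputs estimates $\hat a_i$. It sees neither $g$ nor the features. Worker loads are not limited.

### 2.2 Performance Metric

**Cost.** The cost of a scheme on a crowd is the $\limsup$, as $T\to\infty$, of the expected number of responses per task.

**Accuracy.** Its error is the $\limsup$ of the expected fraction of tasks with $\hat a_i\neq a_i$.

Fix $\alpha\in(0,\frac12)$, and consider all crowds satisfying Conditions 2.1–2.3 below. Let $K(\delta)$ be the infimum of the worst-case cost on these crowds, over schemes with error at most $\alpha$ on each of them.

### 2.3 Operating Assumptions

**Condition 2.1 (finitely many levels).** *The function $g$ takes values in a fixed finite set $S\subset[-1,1]$.*

A *hereditary model* is a class $\mathcal C$ of finite matrices over $S$ that is closed under permuting, deleting and repeating rows and columns.

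**Condition 2.2 (hereditary structure).** *Every finite matrix $[g(t_i,w_j)]$ belongs to $\mathcal C$.*

Thus $\mathcal C$ restricts which patterns of expected responses can occur, but not how frequent each kind of task or worker is.

Condition 2.1 cannot simply be dropped. Suppose all rows are constant, equal to $\pm u$ with $u$ in a sequence decreasing to zero. The cost is then of order $u^{-2}$ for the smallest available $u\ge\delta$, and this can oscillate between $\delta^{-2}$ and arbitrarily slow growth.

### 2.4 An Essential Assumption

As in [15], the answer is the population majority.

**Condition 2.3 (gap).** *Almost surely, $a_i\,\mathbb E_w[g(t_i,w)]\ge\delta$.*

## 3 RELATED WORKS

**Crowd-sourcing.** Optimal or nearly optimal costs are known for the Dawid–Skene model [12], its extension with task difficulties [13], the permutation model [21], and models with $d$ types [14, 20]. These works treat one model at a time, mostly in terms of parameters other than $\delta$. In the block model of [20], $\delta$ is of order $1/d$ and the cost obtained is $O(\delta^{-1}\ln(1/\delta))$. We borrow from [20] the idea of grouping workers on pilot tasks.

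When no worker is worse than a coin flip and queries can be repeated, the problem is close to searching for a biased coin [3, 19].

**Learning theory.** Alon, Gonen, Hazan and Moran [1] show that, under bounded VC dimension and without noise, $\tilde O(1/\delta)$ voters suffice to determine a majority of margin $\delta$. This is the closest precedent for our $1/\delta$ bound.

Hanneke and Yang [7] show that the star number separates logarithmic from nearly linear label complexity in active learning; see also [10]. Moshkov [17] classifies the growth of decision tree depth in terms of the number of attributes. Our stars are modeled on these works, in which the learner must identify a row or compute an arbitrary function of it. We need only the sign of its mean, and we measure cost by the gap. This difference produces the trees, the spikes and the doubly logarithmic rate. We know of no earlier classification of this kind for crowd-sourcing.

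**Tools.** Our trees are a two-column variant of Littlestone's [16], and the pigeonhole principle we use for them is standard [11]. The matrices $D_n$ below are the usual outcomes of Ramsey's theorem for matrices [5]. The sequential treatment of noise follows the approach of [6].

## 4 ALGORITHM

The scheme uses $S$, $\delta$ and $\alpha$, but not $\mathcal C$. Set
$$N_0=\lceil 8\delta^{-2}\ln(8/\alpha)\rceil,\quad N=\lceil 8N_0/\alpha\rceil,\quad n=\lceil8\delta^{-2}\ln N\rceil,\quad m=\lfloor\tfrac12\log_2T\rfloor,\quad B=\lceil T^{1/4}\rceil .$$
We may assume that $T$ is large enough that $B\ge N$.

**Task Assignment.**

1. Recruit a *panel* of $n$ workers, and give them the same $m$ pilot tasks.
2. For each panelist, give the pilot tasks to new workers until $B$ of them have reproduced the panelist's $m$ responses exactly. Call these workers the panelist's *mates*.
3. Give $B$ further tasks to all mates. On each task, round the average response of each panelist's mates to the nearest level. Let $\hat\pi$ be the empirical distribution of the resulting vectors in $S^n$.

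**Inferring True Answers.**

4. Run STRATEGY$(\hat\pi)$ on each remaining task. When it queries coordinate $j$, ask the next mate of panelist $j$ who has not answered that task.
5. Guess the answers of the $m+B$ tasks used in Steps 1–3.

### 4.1 Choice of Subroutine STRATEGY

A *strategy* faces an unknown vector $x$ over $S$. It queries coordinates adaptively, with repetition allowed, and then outputs a sign. A query of $j$ returns an independent $\pm1$ variable with mean $x_j$.

Call $x\in S^n$ *clear* if its average has magnitude at least $\delta/2$. Let $\mathrm{cost}(x)$ be the expected number of queries on $x$, and $\mathrm{err}(x)$ the probability of missing the sign of its average. STRATEGY$(\hat\pi)$ is a randomized strategy with at most $N$ queries that minimizes
$$\sum_{x\text{ clear}}\hat\pi(x)\,\mathrm{cost}(x)\qquad\text{subject to}\qquad\sum_{x\text{ clear}}\hat\pi(x)\,\mathrm{err}(x)\le\alpha/2 .$$
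This is a linear program whose size does not depend on $T$. It is feasible, because a majority vote of $N_0$ uniformly random queries errs with probability at most $\alpha/8$ on every clear vector.

## 5 MAIN RESULTS

Let $D_n(u,v,u')$ be the $n\times n$ matrix with $u$ below the diagonal, $v$ on it, and $u'$ above it. To *pad* a matrix is to append two constant columns, one positive and one negative. We define four configurations of order $n$.

- A **cube** is a padded matrix whose rows are all the vectors of $\{u,v\}^n$, where $u\ne v$.
- A **star** is one of the following:
  - a padded $D_n(u,v,u)$ with $u\neq v$;
  - $D_n(0,v,0)$ with $v\ne0$, together with one constant column of sign opposite to $v$;
  - a diagonal matrix with $n$ positive and $n$ negative diagonal entries.
- A **tree** is a padded matrix whose $2^n$ rows are the leaves of a complete binary tree of depth $n$. Each internal node has two columns, both constant on each of its two child subtrees. One is larger on the left subtree and the other is larger on the right subtree. Their other entries are arbitrary.
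- A **spike** is $D_n(u,v,u')$ with $u'$ strictly between $u$ and $v$, padded unless $u'=0$.

We say that $\mathcal C$ *has* cubes, stars, trees or spikes if it contains them in arbitrarily large order, and hence in every order.

**Theorem 5.1.** *Let $\mathcal C$ be a hereditary model over a finite set $S$, and fix $\alpha\in(0,\frac12)$. As $\delta\to0$, the order of $1+K(\delta)$ is given by the first applicable line below.*

| $\mathcal C$ has | Responses per task |
|---|---|
| cubes | $\Theta(\delta^{-2})$ |
| stars | $\Theta(\delta^{-1})$ |
| trees | $\Theta(\ln(1/\delta))$ |
| spikes | $\Theta(\ln\ln(1/\delta))$ |
| none of these | $\Theta(1)$ |

*The scheme of Section 4 attains this order in every case.*

**Corollary 5.2.** *All five orders occur, even among models closed under negating rows.*

1. *If $S=\{-1,1\}$ and all rows are monotone, in either direction, in a common ordering of the workers, the order is $1$.*
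2. *If tasks and workers have real positions $t,w$, and each row is, up to sign, $-1$ for $w<t$, $+1$ for $w=t$ and $0$ for $w>t$, the order is $\ln\ln(1/\delta)$.*
3. *If the monotone rows of part 1 may take values in $\{-1,0,1\}$, the order is $\ln(1/\delta)$.*
4. *If workers are points of $\mathbb R^d$, with $d\ge2$ fixed, and rows are $\pm1$ indicators of halfspaces, the order is $1/\delta$.*
5. *If $S=\{-u,u\}$, the order is $\delta^{-2}$ when $\mathcal C$ contains every matrix over $S$. It is at most $1/\delta$ for every other hereditary model over $S$.*

*Moreover, if no row in $\mathcal C$ has entries of both signs (that is, $F\ge\frac12$), the order is $1$ or $1/\delta$.*

Part 1 reflects Black's median voter theorem [2]. Part 3 shows that indifferent voters break it.

### 5.1 Reduction to a Single Task

An *instance* consists of a matrix in $\mathcal C$, a distribution $\mu$ on its columns with $|\mu\cdot x|\ge\delta$ for every row $x$, and a prior on its rows. The *label* of $x$ is $\operatorname{sign}(\mu\cdot x)$. We call rows positive or negative according to their label.

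A strategy knows the instance and must label a row drawn from the prior. Let $Q(\delta,\alpha_0)$ be the supremum, over instances, of the least expected number of queries that achieves error $\alpha_0$. Below, $\alpha_0\in(0,\frac12)$ is fixed and $Q=Q(\delta,\alpha_0)$.

**Lemma 5.3.** *For every $\alpha_0>\alpha$, $K(\delta)\ge Q(\delta,\alpha_0)$. The scheme of Section 4 has error at most $\alpha$ and cost at most $Q(\delta/2,\alpha/8)+1$.*

**Lemma 5.4.** *If $\mathcal C$ has cubes, stars, trees or spikes, then $Q$ is at least of the order in the corresponding line of Theorem 5.1.*

### 5.2 Results when Configurations are Excluded

**Lemma 5.5.** *If $\mathcal C$ does not have cubes, then $Q=O(1/\delta)$.*

An *anchored set* is a set of rows of an instance on which one column is a positive constant and another is a negative constant. Every submatrix of an anchored set can be padded within $\mathcal C$.

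**Lemma 5.6.** *Suppose that $\mathcal C$ does not have stars, and fix $\beta\in(0,\frac12)$. With $O(\ln\ln(1/\delta))$ expected queries, one can output either the label or an anchored set containing the row, with error probability at most $\beta$. If $\mathcal C$ does not have spikes either, $O(1)$ queries suffice.*

For a set of rows $A$, let $k(A)$ be the least $k\ge1$ such that some distribution $\nu$ on columns satisfies $\nu\{j:p_j\ne q_j\}\ge1/k$ for all positive $p\in A$ and negative $q\in A$.

**Lemma 5.7.** *If $\mathcal C$ does not have stars, a row drawn from any prior on an anchored set $A$ can be labeled, at any fixed error rate, with $O(1+\ln k(A))$ expected queries.*

**Lemma 5.8.** *Let $A$ be an anchored set.*

(a) *Always $k(A)\le1/\delta$.*

(b) *If $\mathcal C$ has neither stars nor trees, then $k(A)\le(\ln(1/\delta))^{O(1)}$.*

(c) *If in addition $\mathcal C$ does not have spikes, then $k(A)=O(1)$.*

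## 6 PROOFS

To *read* $x_j$ with error $\eta$ is to query it $O(\ln(2/\eta))$ times and round the average to the nearest level.

To *truncate* a strategy of expected cost $q$ is to stop it after $q/\beta$ queries. This adds at most $\beta$ to its error.

When configurations are excluded, $s$ denotes an order at which none of them occurs.

**Proof of Theorem 5.1.** By Lemma 5.3 it suffices to determine the order of $Q$. Lemma 5.4 gives the lower bounds. Majority voting gives $O(\delta^{-2})$, and Lemma 5.5 gives the second upper bound.

Suppose there are no stars, and apply Lemma 5.6. If it returns a set $A$, apply Lemma 5.7 to the posterior conditioned on $A$. Truncate this second strategy, so that its cost is bounded even when the row is not in $A$. The three parts of Lemma 5.8 give the last three upper bounds. □

**Proof of Corollary 5.2.** Monotone rows admit no star of order three, and hence no cube of that order. In part 1, padding fixes the direction of the rows, so they form a chain and there are no trees. Spikes need three levels. In part 3, rows whose band of zeros widens at both ends have increasing and decreasing columns at every position. Bisecting this sequence of rows gives trees.

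Part 2 contains the spikes $D_n(-1,1,0)$. For the upper bound, merge columns at equal positions and delete those of weight zero. Call a column heavy if its weight exceeds the total weight of all earlier columns by at least $\delta$. There are at most $1+\log_2(1/\delta)$ heavy columns. Among these and the first column, the nonzero entries form an initial segment, and the last of them equals the label. Noisy binary search, which needs $O(\ln r)$ queries on $r$ items at a fixed error rate [6], finds it.

In part 4, finite VC dimension excludes cubes. Points on a short circular arc, with one distant point on either side, give stars. In part 5, cubes of all orders contain every matrix over $S$. Finally, if no row has both signs, the only possible large configuration is the diagonal star. □

### 6.1 Proofs for the Reduction to a Single Task

**Proof of Lemma 5.3.** Every instance is a crowd. Given a scheme, place the unknown row at a uniformly random task and simulate all other tasks and all worker types. The resulting strategy has the scheme's average cost and average error. This proves the first claim.

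For the second, all limits are as $T\to\infty$. There are $2^m$ response patterns, so finding one mate takes at most $2^m$ recruits in expectation. Steps 1–3 therefore use at most $mn(1+B2^m)+nB^2=o(T)$ expected responses.

We next show that mates resemble their panelist. Consider an infinite pilot sequence $t_1,t_2,\dots$ and a worker $w$ with responses $y_1,y_2,\dots$. Let $\mathcal F_m$ be generated by $(t_i,y_i)_{i\le m}$. For every bounded measurable $\psi$,
$$\frac1m\sum_{i\le m}\psi(t_i)y_i\to\mathbb E_t[\psi(t)g(t,w)]\quad\text{almost surely.}$$
Taking $\psi$ in a countable dense family shows that $g(\cdot,w)\in L^2$ is $\mathcal F_\infty$-measurable. By martingale convergence, its expected conditional variance given $\mathcal F_m$ tends to zero.

A mate $w'$ is a conditionally independent copy of $w$ given $\mathcal F_m$. So for a fresh task $t$,
$$\mathbb P\big(g(t,w)\ne g(t,w')\big)\le\gamma^{-2}\,\mathbb E\|g(\cdot,w)-g(\cdot,w')\|_2^2\to0.\tag{1}$$

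Let $\pi$ be the law, given the panel, of a fresh task's vector of levels on the panel. By (1) and $B\to\infty$, each vector in Step 3 is correct with probability $1-o(1)$. Hence $\hat\pi-\pi\to0$ in probability. Also by (1), with probability $1-o(1)$ the first $N$ mates of every panelist have the panelist's level on a given task. Step 4 then simulates the strategy exactly.

The clear vectors in the support of $\pi$, with uniform $\mu$, form an instance with gap $\delta/2$. Take a nearly optimal strategy for it with error $\alpha/8$ and cost at most $N_0$, and truncate it at $N$ queries. Its error is at most $\alpha/4$, so it is feasible for $\hat\pi$ with probability $1-o(1)$. Clear vectors therefore contribute at most $Q(\delta/2,\alpha/8)+o(1)$ to the cost and $\alpha/2+o(1)$ to the error.

By Hoeffding's inequality, a task's vector is unclear or has the wrong sign with probability at most $e^{-n\delta^2/8}\le1/N$. This adds at most $1$ to the cost and $\alpha/8$ to the error. □

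**Proof of Lemma 5.4.** By truncation and averaging, it suffices to consider deterministic strategies with at most $D$ queries and error bounded below $\frac12$.

*Cubes.* Spread weight $\lambda=\gamma/2$ uniformly over the $n$ cube columns. Split the remaining weight between the pads so that they contribute $-\lambda(u+v)/2$. A row with a fraction $f$ of entries equal to $v$ then has mean $\lambda(v-u)(f-\frac12)$.

Choose a random sign, and let the entries equal $v$ independently with probability $\frac12\pm2\delta/(\lambda\gamma)$. As $n\to\infty$, conditioning on gap $\delta$ in the intended direction changes this prior by $o(1)$. The strategy learns at most $D$ independent entries, so its advantage is $O(\delta\sqrt D)+o(1)$. Thus $D=\Omega(\delta^{-2})$.

The other cases use the following observation. Suppose nonnegative column weights of total $W$ put every row sum at distance at least $\frac12$ from a threshold $\tau$, with rows on both sides. Adding weight at most $W/\gamma$ to a constant column of sign opposite to $\tau$ moves the threshold to zero. After normalization,
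$$\text{the gap is at least }\gamma/(4W).\tag{2}$$

*Stars.* Delete the last column of $D_{n+1}(u,v,u)$ and give the others weight $1/|v-u|$. The last row sum differs by one from the common sum of the other rows. So (2) gives gap $\Omega(1/n)$. When $u=0$, the single constant column has the required sign.

Give the last row prior mass $\frac12$ and spread the rest uniformly. Another row behaves like the last one until its own column is queried, so the advantage is $O(D/n)$. For a diagonal star, use uniform weights and a uniform prior, and compare with the zero row. Taking $n$ of order $1/\delta$ gives $D=\Omega(1/\delta)$.

For trees and spikes we construct $r$ pairs of oppositely labeled rows such that each column distinguishes at most one pair. A strategy has fewer than $2^D$ query nodes. Under the uniform prior, its error is therefore at least $\frac12(1-2^D/r)$, which gives
$$D\ge\log_2r-O(1).\tag{3}$$

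*Spikes.* By symmetry, assume $u<u'<v$. In $D_{2r}(u,v,u')$, keep the even columns and give column $2i$ weight $(8/\gamma)^i$. Rows $2i-1$ and $2i$ differ only in column $2i$. After subtracting $u'W$, the first has sum at most $0$ and the second has sum at least $1$.

By (2) the gap is $e^{-O(r)}$. When $u'=0$, the required negative constant column comes from deleting the first row of a spike of order $2r+1$. We may take $r$ of order $\ln(1/\delta)$, and (3) gives $D=\Omega(\ln\ln(1/\delta))$.

*Trees.* Call a tree *strong* if, at every node, the columns belonging to each child subtree are constant on the leaves of the other. We claim that every sufficiently deep tree contains a strong subtree of depth $h$.

We use the pigeonhole principle for trees: if the leaves, or the internal nodes, of a sufficiently deep tree are colored with a given number of colors, they have a single color in some subtree of prescribed depth. This holds because the sum over colors of the largest monochromatic depth at a node exceeds the smaller of the sums at its children.

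Suppose depth $H$ suffices for $h-1$. On the left of the root, fix a subtree of depth much larger than $H$. On the right, start from a far deeper one. Refine them in three steps.

1. Color the right leaves by their entries in the left columns, and pass to a monochromatic subtree.
2. Color the right internal nodes by the entries of their two columns on the left leaves, and pass to a monochromatic subtree of depth $H$.
3. Each left leaf now has the same pair of entries at every right node. Color it by this pair, and pass to a monochromatic subtree of depth $H$.

The columns of each side are now constant on the other side. Applying the induction hypothesis to both sides proves the claim.

In a strong tree of depth $h$, we find weights of total $W_h\le(6/\gamma)^h$ under which all sibling pairs of leaves have the same two sums $b$ and $b+1$. For $h=1$, one column of weight at most $1/\gamma$ suffices.

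For the inductive step, use the weights of both child subtrees. Since the tree is strong, the sums are $b_0,b_0+1$ on the left and $b_1,b_1+1$ on the right, with $|b_0-b_1|\le4W_{h-1}$. Weight at most $4W_{h-1}/\gamma$ on the appropriate root column makes $b_0=b_1$.

Each column distinguishes at most one of the $2^{h-1}$ sibling pairs. By (2) we may take $h$ of order $\ln(1/\delta)$, and (3) gives $D=\Omega(\ln(1/\delta))$. □

### 6.2 Proofs when Configurations are Excluded

We first record three facts.

**Lemma 6.1 (few patterns).** *If $\mathcal C$ does not have cubes, the rows of an anchored set show at most $(2r)^{O(1)}$ patterns on any $r$ columns.*

*Proof.* Suppose that on some $s|S|^2$ columns one can choose two levels per column so that all combinations occur. Then $s$ of these columns use the same two levels, which gives a cube. So the Natarajan dimension $d$ is less than $s|S|^2$. Natarajan's lemma [18] bounds the number of patterns by $r^d|S|^{2d}$. □

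Cubes contain stars, so this lemma also applies when stars are excluded.

**Lemma 6.2 (rare deviations).** *Suppose that $\mathcal C$ does not have stars, and put $C_0=(s|S|^2)^2$. Let $x$ be a random row of an anchored set, $J$ a set of columns, and $c\in S^J$. If $\mathbb P(x_j\ne c_j)\le\varepsilon$ for all $j\in J$, then $\mathbb P(x|_J\ne c)\le C_0\varepsilon$.*

*Proof.* Let $b=\mathbb P(x|_J\ne c)$. Draw $s|S|^2$ independent rows conditioned on this event, and choose for each a column of $J$ where it deviates from $c$. The probability that some row deviates at another row's column is at most $C_0\varepsilon/b$.

If this is less than one, there is an outcome in which no row does so. Then $s$ of the rows have the same pair $(c_j,x_j)=(u,v)$ at their own column. They form $D_s(u,v,u)$, a contradiction. □

Let $Y$ be a function of the row. Call a posterior *$\eta$-informative* for $Y$ if some event $E$ determined by two entries of the row, and some event $E'$ determined by $Y$, satisfy
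$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\ge\eta .$$
An *informative step* reads those two entries with total error $\eta/4$.

**Lemma 6.3 (information).** *If $Y$ takes at most $r$ values, any strategy makes at most $\eta^{-2}\ln r$ informative steps in expectation.*

*Proof.* Replacing $E$ by its observed version leaves a covariance of magnitude at least $3\eta/4$. By Pinsker's inequality, the step has mutual information at least $2(3\eta/4)^2\ge\eta^2$ with $Y$, given the history. By the chain rule, the expected total is at most $H(Y)\le\ln r$. □

**Proof of Lemma 5.5.** Let $\beta$ be a small multiple of $\alpha_0$. Put $r=\lceil C/\delta\rceil$ for a large constant $C$, and $R=\lceil\log_2(r/\beta)\rceil$.

To *check* a guess $x_j\in P$, where $P\subset S$, with tolerance $\eta$, read $x_j$ with errors $\eta/2,\eta/4,\dots,\eta/2^R$ in turn. Accept as soon as a reading lies in $P$. If none does, return the last reading.

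- If the guess is right, the check has expected cost $O(\ln(2/\eta))$ and fails with probability at most $2^{-R}\le\beta/r$.
- If the guess is wrong, the check costs $O(R^2+R\ln(2/\eta))$ and fails with probability at most $\eta$.

We bound the expected cost up to the first failure and then truncate.

Draw $r$ columns from $\mu$. Check the guess $x_j\le0$ on them in order, with tolerance $\beta$, until a positive level is returned. Then do the same with the signs exchanged. This costs $O(r)$ and fails with probability $O(\beta)$.

The entries with the sign of the label have mass at least $\delta$, so one is found with probability $1-O(\beta)$. If only one sign is found, output it. If neither is found, guess. Otherwise the two entries define an anchored set $A$.

By Lemma 6.1, for each level $v$ the sets $\{j:x_j=v\}$, $x\in A$, have bounded VC dimension. For a class of VC dimension $d$, the one-inclusion predictor [8] errs on the $i$-th i.i.d. point, given the labels of the earlier points, with probability at most $2d/i$. Combining these predictors over the levels gives a predictor for $x_j$ with error at most $d'/i$, for a constant $d'\ge1$.

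Draw $r$ new columns from $\mu$, and check the prediction on the $i$-th with tolerance $\eta_i=\beta i/(d'r)$. The total failure probability is at most $\beta+\sum_i(d'/i)\eta_i=2\beta$. The expected cost is
$$\sum_{i\le r}O\big(\ln(2/\eta_i)\big)+\sum_{i\le r}\frac{d'}i\,O(\ln^2r)=O(r).$$

Finally, apply the trained predictor to every column, obtaining $\hat x$. With correct training levels, $\mathbb E\,\mu\{\hat x\ne x\}\le d'/r$. For large $C$, this mass is below $\delta/2$ with probability at least $1-\beta$, and then $\operatorname{sign}(\mu\cdot\hat x)$ is the label. □

**Proof of Lemma 5.6.** Let $m(x)=\mu\{j:x_j\ne0\}\in[\delta,1]$, and let $\ell(x)=\lfloor\log_2(1/m(x))\rfloor$. Let $Y$ consist of the label and $\ell(x)$, so that $Y$ takes $O(\ln(1/\delta))$ values. For a small constant $\varepsilon$, repeat the first applicable rule, with probabilities taken under the current posterior.

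1. If one label has probability at most $\beta$, output the other.
2. If some event $\{x_j=z,\ x_{j'}=z'\}$ with $zz'<0$ has probability at least $\varepsilon$, read both entries with total error $\beta\varepsilon/2$. If the readings are $z,z'$, output this anchored set.
3. Otherwise make an informative step for $Y$.

Rule 2 stops with probability at least $\varepsilon/2$, so it is used $O(1)$ times in expectation. Any output is wrong with conditional probability at most $\beta$. By Lemma 6.3, it remains to show that the posterior is $\eta$-informative, for a constant $\eta>0$, whenever Rules 1 and 2 do not apply.

*Some nonzero entry is likely.* Put $\theta=\beta/(4s^2|S|)$. We claim that some event $P=\{x_j=z\}$ with $z\neq0$ has probability at least $\theta$. Otherwise, draw $s$ positive and $s$ negative rows independently, and choose in each an entry with the sign of its label. By a union bound, with positive probability every row vanishes on the columns chosen for the others. This is a diagonal star.

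By symmetry, assume $z<0$. Let $U$ be the event that the label is positive. If $\mathbb P(P\cap U)\le\beta\theta/2$, then $P$ and $U$ show that the posterior is $(\beta\theta/2)$-informative for the label alone.

*The remaining case.* Suppose $\mathbb P(P\cap U)>\beta\theta/2$, and let $\rho$ be the posterior conditioned on $P\cap U$. Since Rule 2 does not apply, each entry is positive with $\rho$-probability at most $\varepsilon_1=2|S|\varepsilon/(\beta\theta)$.

Draw $x,x'$ independently from $\rho$, and draw a column $e$ from $\mu$ conditioned on $x_e>0$. A positive row satisfies $\mu\{x>0\}\ge\gamma m(x)/2$. Also, $\ell(x')\ge\ell(x)$ implies $m(x')\le2m(x)$. Hence
$$\mathbb P\big(x'_e\ne0,\ \ell(x')\ge\ell(x)\big)\le\sum_i\mu_i\,\mathbb P(x_i>0)\,\mathbb E\left[\frac{4\,\mathbb I(x'_i\ne0)}{\gamma\,m(x')}\right]\le\frac{4\varepsilon_1}\gamma.\tag{4}$$

On the other hand, $\mathbb P(x'_e\ne0)\ge\kappa:=(s|S|)^{-2}$. If not, $s|S|$ independent copies of $(x,e)$ would contain $D_s(0,v,0)$ for some $v>0$ with positive probability. Together with column $j$, this is a star.

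For fixed $(x,e)$, consider the events $E=\{x'_e\ne0\}$ and $E'=\{\ell(x')\ge\ell(x)\}$. The probability over $x$ that $\rho(E')\le\kappa/2$ is at most $\kappa/2$. So the average of $\rho(E)\rho(E')$ is at least $\kappa^2/4$. If $\varepsilon$ is small, (4) shows that for some $(x,e)$,
$$\rho(E)\rho(E')-\rho(E\cap E')\ge\kappa^2/8 .$$
Multiplied by $\mathbb P(P\cap U)^2$, the left side becomes
$$\mathbb P(P\cap E\cap U)\,\mathbb P(P\cap U\cap E')-\mathbb P(P\cap E\cap U\cap E')\,\mathbb P(P\cap U).$$
The events $P$ and $P\cap E$ depend on two entries, while $U$ and $U\cap E'$ depend on $Y$. If the posterior is not $\eta$-informative, each of the four probabilities factorizes up to $\eta$, and the expression is less than $4\eta$. So $\eta=(\beta\theta\kappa)^2/128$ works.

*Without spikes.* We show that the remaining case is then impossible for small $\varepsilon$. Draw a large constant number of independent copies $(x^i,e^i)$, and sort them by decreasing $\ell$. By (4) and the definition of $\varepsilon_1$, with positive probability the matrix $[x^i_{e^l}]$ is zero above its diagonal and nonpositive below it. Its diagonal is positive.

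By Ramsey's theorem, it contains $D_s(u,v,0)$ with $u\le0<v$. This is a spike if $u<0$. If $u=0$, it forms a star with column $j$. Thus $Y$ may be replaced by the label, and Lemma 6.3 gives $O(1)$ steps. □

**Proof of Lemma 5.7.** Put $k=k(A)$. By Lemma 6.1, the sets $\{j:p_j\ne q_j\}$, for $p,q\in A$, have bounded VC dimension. The $\varepsilon$-net theorem [9] gives a set $J$ of $O(k\ln 2k)$ columns that meets every such set of $\nu$-measure at least $1/k$. So $Y=x|_J$ determines the label. By Lemma 6.1, it takes $(2k)^{O(1)}$ values.

Stop when one label has posterior probability at most $\beta$. Before then, let $c_j$ be the most likely level in column $j$. The pattern $c$ has at most one label, so $\mathbb P(Y\ne c)>\beta$. By Lemma 6.2, some $j\in J$ has $\mathbb P(x_j\ne c_j)\ge\beta/C_0$.

Since $\mathbb P(x_j=c_j)\ge1/|S|$, the choice $E=E'=\{x_j=c_j\}$ shows that the posterior is $\beta/(C_0|S|)$-informative. Lemma 6.3 finishes the proof. □

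**Proof of Lemma 5.8.** For (a), take $\nu=\mu$. For the other parts, assume that both labels occur in $A$, and put $k=k(A)$. By the minimax theorem, there is a random pair $(p,q)$ in $A$, with $p$ positive and $q$ negative, such that
$$\mathbb P(p_j\ne q_j)\le1/k\quad\text{for every column }j.\tag{5}$$
We realize it on a nonatomic probability space.

*Part (b).* Let the *height* of a nonempty subset of $A$ be the largest depth of a tree among its rows. Heights lie between $0$ and $s-1$. Set
$$M=\left\lceil\frac{2\ln(1+1/\delta)}{\ln(1+\gamma/2)}\right\rceil+2,\qquad\varepsilon=\frac1{10C_0M},\qquad\Lambda=\frac{4|S|^2}\varepsilon .$$
We prove by induction that $k\le\Lambda^{h+1}$ when $A$ has height $h$. This suffices, because $\Lambda=O(\ln(1/\delta))$. We may assume $k>\Lambda$.

A *cell* is a subset of $A$ obtained by fixing two entries. Suppose some cell $A'$ of height less than $h$ has $\mathbb P(p\in A')\ge\varepsilon/|S|^2$. By (5), both $p$ and $q$ lie in $A'$ with probability at least $1/\Lambda$. Conditioning on this event gives $k(A')\ge k/\Lambda$, and the induction hypothesis applies.

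Suppose instead that every cell of this probability has height $h$. We derive a contradiction in three steps.

*Step 1: threshold events are almost nested.* Let $G=\{p_e\ge v\}$ and $G'=\{p_f\ge v'\}$. If both $G\setminus G'$ and $G'\setminus G$ had probability above $\varepsilon$, each would contain a cell of height $h$ on the columns $e,f$. These columns order the two cells oppositely, giving a tree of depth $h+1$. Therefore
$$\mathbb P(G)\le\mathbb P(G')\quad\Longrightarrow\quad\mathbb P(G\setminus G')\le\varepsilon.\tag{6}$$

We include the empty event among the threshold events. For $1\le i\le M$, choose threshold events $G^-$ and $G^+$ whose probabilities are closest to $i/M$ from below and from above. Choose an event $E_i$ of probability $i/M$ between $G^-\cap G^+$ and $G^-\cup G^+$. By (6), every threshold event $G$ satisfies
$$\mathbb P(G\setminus E_i)\le2\varepsilon\ \text{ if }\ \mathbb P(G)\le\tfrac iM,\qquad\mathbb P(E_i\setminus G)\le2\varepsilon\ \text{ if }\ \mathbb P(G)\ge\tfrac iM.\tag{7}$$

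*Step 2: both labels occur near each quantile vector.* Define
$$c^i_j=\max\{v\in S:\mathbb P(p_j\ge v)\ge i/M\},$$
which is nonincreasing in $i$. For $i\ge2$, let $J_i=\{j:c^i_j=c^{i-1}_j\}$.

Condition on $E_i\setminus E_{i-1}$, which has probability at least $1/M$. For $j\in J_i$, apply (7) to $\{p_j\ge c^i_j\}$ and $E_i$, and to $\{p_j>c^i_j\}$ and $E_{i-1}$. This shows that $p_j\ne c^i_j$ with conditional probability at most $4\varepsilon M$. By (5), the corresponding bound for $q_j$ is $5\varepsilon M$.

Since $9C_0\varepsilon M<1$, Lemma 6.2 gives a positive row and a negative row that both agree with $c^i$ on all of $J_i$.

*Step 3: the means change geometrically.* Put $\varphi_i=\mu\cdot c^i$. The two rows from Step 2 have means within $2\mu(J_i^c)$ of $\varphi_i$. One mean is at least $\delta$ and the other is at most $-\delta$. Hence
$$\delta+|\varphi_i|\le2\mu(J_i^c)\le\frac2\gamma(\varphi_{i-1}-\varphi_i).$$
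It follows that
$$\int_{\varphi_i}^{\varphi_{i-1}}\frac{dy}{\delta+|y|}\ge\ln\Big(1+\frac{\varphi_{i-1}-\varphi_i}{\delta+|\varphi_i|}\Big)\ge\ln(1+\gamma/2).$$
All $\varphi_i$ lie in $[-1,1]$, so summing gives $(M-1)\ln(1+\gamma/2)\le2\ln(1+1/\delta)$. This contradicts the choice of $M$.

*Part (c).* Let $r$ be a large constant, let $R$ be a much larger one, and suppose $k>R^3$. Draw $R$ independent pairs $(p^i,q^i)$. For $i\ne l$, choose a column $c(i,l)$ on which $p^i$ exceeds $q^l$, as a function of these two rows. Such a column exists because their labels differ.

By (5), there is an outcome in which no $c(i,l)$ distinguishes the two rows of a third pair. Color each triple of indices by the entries of its six rows in its six columns. Ramsey's theorem gives a homogeneous set of indices, which we relabel $0,\dots,r+1$.

For $i<l$, column $c(i,l)$ now has five values that do not depend on $i$ and $l$:

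- $u_0$ on the pairs before $i$;
- $v$ on $p^i$;
- $u_1$ on the pairs between $i$ and $l$;
- $v'<v$ on $q^l$;
- $u_2$ on the pairs after $l$.

For indices in $\{1,\dots,r\}$, the rows $p^i$ and columns $c(i,r+1)$ form $D_r(u_1,v,u_0)$. The rows $q^l$ and columns $c(0,l)$ form $D_r(u_2,v',u_1)$.

In each matrix, the diagonal value lies weakly between the other two values. Otherwise the matrix is a star or a spike, after padding and possibly reversing the order. If $v>u_1$, this gives $u_0>u_1$. If $v\le u_1$, then $v'<u_1$, and it gives $u_1>u_2$.

In either case, for every $1\le i\le r$ some column is constant on $p^1,\dots,p^{i-1}$ and takes a smaller constant value on $p^{i+1},\dots,p^r$. The same argument with the order of the indices reversed gives columns that take a larger value instead.

Keep the rows of odd index. Between any two consecutive ones, one column steps down and another steps up. Repeated bisection gives a tree of depth $\lfloor\log_2(r/2)\rfloor$, which is impossible for large $r$. Thus $k\le R^3$. □

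## 7 DISCUSSION

For hereditary models with finitely many levels, the value of structure is determined by four forbidden configurations. Finding the optimal order of cost for a new model of this kind requires only checking which of them it contains.

The theorem concerns amortized cost. The number of tasks tends to infinity for each fixed crowd before $\delta$ tends to zero, and we give no bound on how many tasks are needed. The constants, some of which come from Ramsey's theorem, may be very large. We also do not claim that STRATEGY can be computed in time polynomial in $1/\delta$.

Three questions remain open. The first is whether replacing the pilot stage by a graphon estimator, as in [15], gives the same rates with polynomially many tasks in models of bounded VC dimension. The second is how the classification changes when $\alpha$ decreases with $\delta$, or when worker loads are bounded. The third is which rates are possible for a continuum of accuracy levels bounded away from $\frac12$.
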